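# BAYES ESTIMATES OF MEDIANS THAT LIE BETWEEN THE PRIOR GUESS AND THE SAMPLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A Bayes estimate is often described as a compromise between a prior guess and the data. For the Dirichlet process of Ferguson [7] the description is literally correct. Let the unknown distribution $P$ have the prior $\mathscr D(MQ)$, where $Q$ is a probability and $M>0$, and let $Q_n$ be the empirical distribution of a sample of size $n$. By Section 5(c) of [7], any median of

$$p_nQ+(1-p_n)Q_n,\qquad p_n=M/(M+n), \tag{1}$$

is a Bayes estimate of the median of $P$ under absolute error loss. The same is true for the median of any real function $Z$ of an observation. The Dirichlet prior therefore has the following two properties.

(I) For every $Z$, there is a Bayes estimate of the median of $Z$ between any median of $Z$ under $Q$ and any sample median of $Z$.

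(II) For every $Z$, each median of $Z$ under a mixture of $Q$ and $Q_n$, with weights depending only on $n$, is a Bayes estimate.

Property (I) prescribes no formula, and one might expect many sensible priors to have it. We determine all the priors that do. Throughout, $Q$ is a probability on the real line with a continuous, strictly increasing distribution function $F_0$. The results carry over to any nonatomic $Q$ on a standard Borel space.

It turns out that (I) holds if and only if the prior is a mixture of the Dirichlet priors $\mathscr D(\theta Q)$, $0<\theta\le\infty$, apart from a symmetric component carried by distributions with at most two support points. Here $\theta=\infty$ stands for $P=Q$. No regularity of the prior is assumed. Ferguson asked for workable priors that select continuous distributions. The theorem shows what they must give up: (I) fails as soon as the continuous distributions other than $Q$ have positive prior probability.

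Only a small part of (I) is used. Let $A$ be a union of at most two intervals with $Q(A)=\frac12$, and suppose that exactly half of a large sample falls in $A$. We require only that $P(A)>\frac12$ and $P(A)<\frac12$ then be equally probable a posteriori. One may require instead that the next observation fall in $A$ with probability $\frac12$.

Section 2 contains definitions and known facts. In Section 3, the requirement is converted into a symmetry: the prior is unchanged when the total masses of $A$ and $A^c$ are exchanged. Section 4 classifies the priors with this symmetry. Two exchanges, one counting a given atom of $P$ inside $A$ and one counting it outside, combine into a map whose iterates shrink the atom to zero. Limits of conjugates of such maps produce a continuous symmetry, and this determines the form of the predictive distribution.

Several characterizations of the Dirichlet process are known. Regazzini [14] and Lo [12] assume that the posterior mean of $P$ is linear in $Q_n$. Doksum [6] assumes that the posterior distribution of $P(A)$ depends only on the number of observations in $A$. Sufficiency postulates of this kind go back to W. E. Johnson; see Zabell [16], and see [2] for classes that include mixtures over $\theta$. Last [11] assumes an integral equation for a size-biased atom. Each of these hypotheses supplies a formula or a sufficient statistic at the outset. So does the analogue of (I) for means, since a separation argument puts the predictive distribution on the segment from $Q$ to $Q_n$. Our hypothesis, in its predictive form, follows from that of Regazzini and Lo. It concerns only evenly divided samples and a three-parameter family of sets, and on a finite sample space it does not characterize Dirichlet mixtures at all.

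Posterior quantiles of the Dirichlet process are studied by Hjort and Petrone [9], but we know of no earlier nonparametric characterization by medians. The nearest result is parametric. Barnes, Dytso, Liu and Poor [3] show that only normal priors give a linear posterior median in the normal location model, a counterpart to the theorem of Diaconis and Ylvisaker [5] on means. Two ideas in our proof have precedents. The continuous symmetry we arrive at is, for the Dirichlet process itself, the invariance under multipliers found by Tsilevich, Vershik and Yor [15]. The use of conjugates to produce a flow is familiar in one-dimensional dynamics; see for instance Nakai [13].

Section 5 treats (I) and (II). Among priors that do not charge distributions on two or fewer points, (II) holds exactly for the $\mathscr D(MQ)$ with $1<M\le\infty$ and for the mixtures over $0<\theta\le1$. Among all priors, Ferguson's rule (1), applied to every $Z$, determines the prior if and only if $M>1$. Finally, examples show that two intervals cannot be replaced by one, and that no bounded set of sample sizes is enough.

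**2. Medians and Dirichlet priors.** Let $P$ be a random probability measure on $\mathbb R$ with distribution $\Pi$, and let $X=(X_1,\dots,X_n)$ be a sample from $P$. We write $\mathscr D(\infty Q)$ for the prior degenerate at $Q$. Put

$$v_{n,k}(\theta)=\frac{\theta^k}{\theta(\theta+1)\cdots(\theta+n-1)},\qquad 1\le k\le n,$$

extended by continuity to $\theta=0$ and $\theta=\infty$. We use three known facts.

i°. (Ferguson [7].) *Under $\mathscr D(\theta Q)$, $0<\theta<\infty$, the posterior distribution of $P(A)$ is Beta with parameters $\theta Q(A)+nQ_n(A)$ and $\theta Q(A^c)+nQ_n(A^c)$.*

ii°. (Blackwell and MacQueen [4], Antoniak [1].) *Under $\mathscr D(\theta Q)$, the ties in the sample induce a given partition of $\{1,\dots,n\}$, with block sizes $n_1,\dots,n_k$, with probability $v_{n,k}(\theta)\prod_i(n_i-1)!$. Given the partition, the $k$ distinct values are independent with distribution $Q$.*

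iii°. (Gnedin and Pitman [8], Theorem 12.) *Suppose an exchangeable random partition of the positive integers gives each partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ a probability of the form $V_{n,k}\prod_i(n_i-1)!$. Then $V_{n,k}=\int v_{n,k}\,d\gamma$ for some probability $\gamma$ on $[0,\infty]$.*

For a Borel function $Z$, let the loss $L(P,a)$ be the distance from $a$ to the interval of medians of $Z$ under $P$. This is absolute error when the median is unique. We have

$$L(P,b)-L(P,a)=-\int_a^b \operatorname{sgn}\bigl(2P(Z>t)-1\bigr)\,dt .$$

We call $a$ a Bayes estimate if this difference has nonnegative posterior expectation for every $b$, so that no moment condition is needed. Let

$$\sigma_n(A)=\mathscr E\{\operatorname{sgn}(2P(A)-1)\mid X\}.$$

Since $\sigma_n(\{Z>t\})$ is nonincreasing in $t$, the number $a$ is a Bayes estimate if and only if

$$\sigma_n(\{Z>t\})\ge0\ \text{ for } t<a,\qquad \sigma_n(\{Z>t\})\le0\ \text{ for } t>a. \tag{2}$$

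It suffices to check (2) for rational $t$. For $Z=I_A$, the estimate $\frac12$ is Bayes if and only if $\sigma_n(A)=0$, and the estimate $1$ is Bayes if and only if $\sigma_n(A)\ge0$.

Below, $\psi$ denotes a bounded odd Borel function on $[-1,1]$ that is positive on $(0,1]$. The cases of interest are $\psi(y)=\operatorname{sgn}y$ and $\psi(y)=y$.

DEFINITION 1. The prior is *impartial* if there are $\psi$ and $n_0$ such that

$$\mathscr E\{\psi(2P(A)-1)\mid X\}=0\quad\text{a.s. on }\{Q_n(A)=\tfrac12\} \tag{3}$$

for every even $n\ge n_0$ and every union $A$ of at most two intervals with $Q(A)=\frac12$.

DEFINITION 2. A *symmetric two-point component* is a finite measure $\Pi_2$, carried by the distributions with at most two support points, that is invariant under interchanging the masses of the two points. The interchange leaves one-point distributions fixed.

We shall prove that the impartial priors are those of the form

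$$\Pi=\int_{(0,\infty]}\mathscr D(\theta Q)\,\gamma(d\theta)+\Pi_2, \tag{4}$$

where $\gamma$ is a finite measure, $\Pi_2$ is a symmetric two-point component, and either may be zero. One direction is easy.

PROPOSITION 1. *Let $\Pi$ have the form* (4), *let $n\ge1$, and let $A$ be a Borel set with $Q(A)\ge\frac12$. Then, for every $\psi$, $\mathscr E\{\psi(2P(A)-1)\mid X\}\ge0$ a.s. on $\{Q_n(A)\ge\frac12\}$. In particular, $\Pi$ is impartial.*

PROOF. The ratio of the values of the $\mathscr Be(a,b)$ density at $p$ and at $1-p$ is $(p/(1-p))^{a-b}$. Hence $\psi(2p-1)$ has an expectation with the sign of $a-b$; this is also true if $a$ or $b$ is zero. By i°, the assertion holds conditionally on each finite $\theta$. It is trivial for $\theta=\infty$.

For $\Pi_2$, condition on the support. The support must meet $A$, and if it lies in $A$ there is nothing to prove. Otherwise $p=P(A)$ is a priori symmetric about $\frac12$, and the likelihood is $p^k(1-p)^l$ with $k\ge l$. The same comparison of $p$ with $1-p$ applies. Impartiality follows on applying the result to $A$ and to $A^c$. ∎

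**3. Exchanging the masses of two halves.** In this section and the next, we use $F_0$ to identify the line with the circle $\mathbb T=\mathbb R/\mathbb Z$ less the point $0$. Thus $Q$ becomes Lebesgue measure. A *half* is a union of at most two arcs with total length $\frac12$. For every half, either it or its complement corresponds to a union of at most two intervals of the line. Since $\psi$ is odd, an impartial prior satisfies (3) for all halves.

Let $A$ be a half and $p=P(A)$. If $0<p<1$, write $P=pP_A+(1-p)P_{A^c}$, where $P_A$ and $P_{A^c}$ are the conditional distributions, and define

$$S_AP=(1-p)P_A+pP_{A^c}.$$

If $p$ is $0$ or $1$, put $S_AP=P$. The map $S_A$ is an involution. We call the prior *invariant* if $S_AP$ has the same distribution as $P$ for every half $A$. An invariant prior remains so when conditioned on an event preserved by all the $S_A$.

PROPOSITION 2. *An impartial prior is invariant.*

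PROOF. Fix $A$, and let $c=p(1-p)$. Let $G=\int g\,d(P_A^m\times P_{A^c}^m)$, with $g$ bounded and measurable. Take $n=2k$, and consider the event that the first $k$ observations are in $A$ and the others in $A^c$. Integrate (3) over this event against $g$, evaluated at $m$ observations from each group. This gives

$$\mathscr E\{\psi(2p-1)\,c^kG;\ 0<p<1\}=0$$

for all large $k$. Since $c>0$, the Weierstrass theorem allows us to replace $c^k$ by any bounded Borel function of $c$.

The functions $G$ are closed under products and generate the $\sigma$-field of $(P_A,P_{A^c})$. Moreover, $|\psi(2p-1)|=\psi(\sqrt{1-4c})$ is a function of $c$ that is positive for $p\ne\frac12$. Therefore $(c,P_A,P_{A^c})$ induces the same measure from the event $\{0<p<\frac12\}$ as from the event $\{\frac12<p<1\}$. This triple and the sign of $2p-1$ determine $P$, and $S_A$ changes only the sign. ∎

We shall work with the halves

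$$B(s,u)=(0,s]\cup(s+u-\tfrac12,\,u],\qquad 0<s<\tfrac12<u<1,$$

and their rotations. A family of these sets is called dense if its parameters are dense in the rectangle of pairs $(s,u)$. There is always a countable dense family whose three variable endpoints avoid a given countable set, since this excludes only countably many lines from the rectangle.

LEMMA 1. *Let $\mathscr S$ be a dense family, let $\mu$ be a finite signed measure on $(0,1)$, and let $V$ be the closure of $\{\mu(B):B\in\mathscr S\}$.*

(a) *The mass of each atom of $\mu$ is a difference of two elements of $V$.*

(b) *If $V$ is a single point, then $\mu$ is a multiple of $Q$.*

(c) *If $\mu$ is a probability and $V\subset\{0,\frac12,1\}$, then either $\mu=Q$ or $\mu$ has at most two support points.*

PROOF. Let $G(t)=\mu((0,t])$, so that

$$H(s,u)=\mu(B(s,u))=G(s)+G(u)-G(s+u-\tfrac12).$$

Approaching $(s,u)$ from above in both coordinates shows that every value of $H$ lies in $V$. Given $z\in(0,1)$, choose $(s,u)$ with $s+u-\frac12=z$ such that $s$ and $u$ are not atoms. Then $H(s-\varepsilon,u)\to H(s,u)+\mu\{z\}$ as $\varepsilon\downarrow0$. This proves (a).

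If $H$ is constant, its mixed derivative in the sense of distributions vanishes. Hence $G''=0$ on $(0,1)$, which proves (b).

Under the hypothesis of (c), every atom has mass $\frac12$ or $1$. The function $H$ formed from the continuous part of $\mu$ is then continuous with values in $\{0,\frac12,1\}$, so it is constant. By (b), the continuous part is $aQ$. Here $a\le1$ and $a/2\in\{0,\frac12,1\}$, so $a$ is $0$ or $1$. ∎

PROPOSITION 3. *Under an invariant prior, the closed support $K$ of $P$ a.s. either has at most two points or is the whole circle. The restriction of the prior to the first event is a symmetric two-point component. Conditionally on the second event, $\mathscr EP=Q$.*

PROOF. Let $\mu_K=\mathscr E\{P\mid K\}$. For an open arc $J$, the event $\{P(J)>0\}$ is determined by $K$. Using the rational arcs, we see that $\mu_K$ a.s. has support $K$.

Let $A$ be a half whose endpoints are not atoms of $\mathscr EP$. Up to null sets, the events $\{P(A)=0\}$ and $\{P(A)=1\}$ are determined by $K$. Outside them, $S_A$ preserves $K$ and replaces $P(A)$ by $1-P(A)$, so that $\mu_K(A)=\frac12$. Thus $\mu_K(A)\in\{0,\frac12,1\}$ a.s.

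Now place the origin at a point that is not an atom of $\mathscr EP$, and apply Lemma 1(c) to a countable dense family of such halves. We find that a.s. either $K$ has at most two points, or $\mu_K=Q$ and $K=\mathbb T$.

Finally, countably many semicircles suffice to separate all pairs of points. If $A$ is the first of them that separates a two-point support $K$, then $S_A$ interchanges the two masses. The choice of $A$ depends only on $K$, so the interchange preserves the prior. ∎

For the rest of this section, assume that the prior is invariant and that $P$ a.s. has full support. Let

$$\Lambda(dx,dP)=P(dx)\,\Pi(dP)$$

be the joint distribution of $X_1$ and $P$. We also describe $(x,P)$ by the pair $(x,\eta)$, where

$$\eta(E)=P(x+E)\quad\text{for } E\subset(0,1),\qquad w=P\{x\}=1-\eta((0,1)).$$

Fix a countable dense family $\mathscr S$ whose variable endpoints are not atoms of $\int\eta\,d\Lambda$. For $B\in\mathscr S$, let $B^c=(0,1)\setminus B$, and put

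$$r=\eta(B),\qquad r'=\eta(B^c),\qquad f_B=I_B-I_{B^c}.$$

The point $x$ is an endpoint of the half $x+B$, and we may count it on either side. Let $S_B^+$ be the exchange for $(x+B)\cup\{x\}$, and let $S_B^-$ be the exchange for $x+B$. Both leave $x$ fixed and multiply $\eta$ by a function of the form $e^{tf_B}$. Explicitly,

$$\begin{aligned}
S_B^+&:\quad r'\mapsto1-r',\quad w\mapsto\lambda^+w,\qquad \lambda^+=r'/(1-r'),\\
S_B^-&:\quad r\mapsto1-r,\quad\ \ w\mapsto\lambda^-w,\qquad \lambda^-=r/(1-r),
\end{aligned} \tag{5}$$

and both preserve $rr'$.

PROPOSITION 4. *For $B\in\mathscr S$, for either sign, and for every Borel $\Phi\ge0$,*

$$\int(\Phi\circ S_B^\pm)\,\lambda^\pm\,d\Lambda=\int\Phi\,d\Lambda. \tag{6}$$

PROOF. For a fixed half $A$, let $\lambda_A(x,P)$ be the factor by which $S_A$ multiplies $P$ on the side containing $x$. Invariance gives

$$\int\Phi(x,S_AP)\,\lambda_A(x,P)\,d\Lambda=\int\Phi\,d\Lambda .$$

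By splitting $\Phi$ according to the value of $x$, we see that this remains true when $A$ depends measurably on $x$ and takes finitely many values.

For $x\in(i/m,(i+1)/m]$, take $A=i/m+B$ in the case of the plus sign, and $A=(i+1)/m+B$ in the case of the minus sign. As $m\to\infty$, the indicator of $A$ tends to that of $(x+B)\cup\{x\}$ or of $x+B$ respectively, except perhaps at the three endpoints other than $x$. These three points are $P$-null for $\Lambda$-almost every $(x,P)$. Hence $(x,S_AP)\to S_B^\pm(x,P)$ in total variation, and $\lambda_A\to\lambda^\pm$.

By Fatou's lemma, the left side of (6) is at most the right side for all bounded $\Phi\ge0$ that are continuous in $(x,P)$ for the weak topology. This is an inequality between finite Borel measures, so it holds for all Borel $\Phi\ge0$. Apply it to $(\Phi\circ S_B^\pm)\lambda^\pm$. Since $S_B^\pm$ is an involution and $(\lambda^\pm\circ S_B^\pm)\lambda^\pm=1$, we obtain the reverse inequality. ∎

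PROPOSITION 5. *With probability one, $P$ is either discrete or equal to $Q$.*

PROOF. The maps $S_B^+$ and $S_B^-$ preserve the set $\{w=0\}$ and coincide on it. By (6), $\lambda^+=\lambda^-$ almost everywhere on this set, which means that $r=r'=\frac12$. This holds for all $B\in\mathscr S$, so $P=Q$ by Lemma 1(b). Thus $\Lambda\{w=0,\ P\ne Q\}=0$. But this number is the expected mass of the continuous part of $P$ on the event $\{P\neq Q\}$. ∎

**4. The predictive distribution.** Until Theorem 1, assume that the prior is invariant and that $P$ is a.s. discrete with full support. Then $\Lambda$ is carried by $\mathbb T\times\Omega$, where $\Omega$ is the set of measures $\eta$ on $(0,1)$ with full support and total mass less than one. By (5) and (6), the $\sigma$-finite measure

$$\rho=w^{-1}\Lambda$$

is preserved by $S_B^+$ and $S_B^-$. It is therefore preserved by the bijection $T_B=S_B^-\circ S_B^+$.

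Fix $B\in\mathscr S$. We introduce coordinates in which $T_B$ is a translation. Along the curve $t\mapsto e^{tf_B}\eta$, the product $c=rr'$ is constant, and $0<c<\frac14$. Let $r_-<r_+$ be the roots of $y(1-y)=c$. Then

$$w=1-r-\frac cr=\frac{(r-r_-)(r_+-r)}{r}, \tag{7}$$

so the curve lies in $\Omega$ exactly when $r_-<r<r_+$. Let $\zeta$ be the point of the curve at which $r=r_+$. It is a probability measure equivalent to $\eta$. Put

$$\tau=\log\frac{r-r_-}{r_+-r}=\log\frac{(r-r_-)^2}{wr}. \tag{8}$$

The pair $(\zeta,\tau)$ determines $\eta$, continuously in total variation. For $C\in\mathscr S$, let

$$\ell_C(\zeta)=2\log\frac{\zeta(C)}{\zeta(C^c)} .$$

In particular, $\ell_B(\zeta)=2\log(r_+/r_-)>0$.

LEMMA 2. *In these coordinates, $T_B(\zeta,\tau)=(\zeta,\tau+\ell_B(\zeta))$. Moreover, for every $C\in\mathscr S$ and at every point of $\Omega$,*

$$T_B^{-m}\,T_C^{\pm1}\,T_B^m(\zeta,\tau)\longrightarrow(\zeta,\ \tau\pm\ell_C(\zeta)) \tag{9}$$

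*in total variation as $m\to\infty$.*

PROOF. Since $r_-+r_+=1$, the map $S_B^-$ sends $\tau$ to $-\tau$. In the same way, $S_B^+$ reverses the sign of

$$\log\frac{r'-r_-}{r_+-r'}=-\tau-\tfrac12\ell_B ,$$

where we have used $r'=r_-r_+/r$. So $S_B^+$ sends $\tau$ to $-\tau-\ell_B$, and the first assertion follows.

Let $\eta_m=T_B^m\eta$, with coordinates $(\zeta,\tau_m)$, $\tau_m=\tau+m\ell_B(\zeta)$, and with missing mass $w_m$. Then $\eta_m\to\zeta$, and by (8), $w_m\to0$ geometrically. Let $\tilde\eta_m=T_C\eta_m$, with coordinates $(\tilde\zeta_m,\tilde\tau_m)$ relative to $B$, and with missing mass $\tilde w_m$.

Put $y=\eta_m(C)$ and $y'=\eta_m(C^c)$. These tend to the positive limits $\zeta(C)$ and $\zeta(C^c)$. The map $S_C^+$ changes the mass of $C$ to

$$y_1=\frac{yy'}{1-y'}=\frac{yy'}{y+w_m}=y'+O(w_m),$$

and $S_C^-$ then changes it to $1-y_1=y+O(w_m)$. Thus $\tilde\eta_m=e^{tf_C}\eta_m$ with $t=O(w_m)$, whereas

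$$\frac{\tilde w_m}{w_m}=\frac{y'}{1-y'}\cdot\frac{y_1}{1-y_1}\longrightarrow e^{-\ell_C(\zeta)}. \tag{10}$$

It follows that $T_C$ changes $r$ and $c$ by $O(w_m)$. Since $0<c<\frac14$, it changes $r_-$ and $r_+$ by $O(w_m)$ as well. Hence

$$\tilde\zeta_m\to\zeta,\qquad \ell_B(\tilde\zeta_m)=\ell_B(\zeta)+O(w_m).$$

The quantity $(r-r_-)^2/r$ has the same positive limit along $\eta_m$ and along $\tilde\eta_m$. So (8) and (10) give $\tilde\tau_m-\tau_m\to\ell_C(\zeta)$. The second coordinate of $T_B^{-m}\tilde\eta_m$ is therefore

$$\tilde\tau_m-m\ell_B(\tilde\zeta_m)=\tau+\ell_C(\zeta)+o(1)+O(mw_m),$$

which proves (9) with the plus sign. Interchanging $C$ and $C^c$ turns $T_C$ into $T_C^{-1}$, so the same computation gives the minus sign. ∎

PROPOSITION 6. *Under $\Lambda$, the conditional distribution of $\log r$ given $(x,\zeta)$ is uniform on $(\log r_-,\log r_+)$.*

PROOF. Fix $C\in\mathscr S$, and let $U$ be the map that adds $\ell_C(\zeta)$ to $\tau$. The maps on the left of (9) preserve $\rho$. By Fatou's lemma,

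$$\int\Phi\circ U^{\pm1}\,d\rho\le\int\Phi\,d\rho$$

for every continuous $\Phi\ge0$, where $\Omega$ has the weak topology. The open sets $\{w>\varepsilon\}$ have finite $\rho$-measure and exhaust the space, so these inequalities extend to all Borel $\Phi\ge0$. Together, they show that $U$ preserves $\rho$.

Let $\Lambda_{x,\zeta}$ be the conditional distribution of $\tau$. Then $w^{-1}\Lambda_{x,\zeta}$ is a locally finite measure on the line. Since $U$ leaves $(x,\zeta)$ fixed and $\mathscr S$ is countable, this measure is, for almost every $(x,\zeta)$, invariant under translation by all the numbers $\ell_C(\zeta)$, $C\in\mathscr S$.

We claim that these numbers form a bounded infinite set. Each $C$ and each $C^c$ contains an interval of length at least $\frac14$, and $\zeta$ has full support, so the set is bounded. Since $\zeta$ is discrete with full support, its atoms have infinitely many different masses. By Lemma 1(a), the set is infinite.

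The translations that preserve a locally finite measure form a closed subgroup of the line. A closed subgroup containing a bounded infinite set is the whole line. Hence $\Lambda_{x,\zeta}$ is proportional to $w\,d\tau$. By (7) and (8), $w\,d\tau=(r_+-r_-)\,dr/r$. ∎

PROPOSITION 7. *For each $n\ge1$, there is a function $\kappa$ of the sample such that*

$$\mathscr E\{P\mid X\}=\kappa\sum_{l=1}^n\delta_{X_l}+(1-n\kappa)\,Q\quad\text{a.s.} \tag{11}$$

PROOF. By exchangeability, it suffices to consider the event that $X_1=\dots=X_i$ and that the remaining $m=n-i$ observations differ from $X_1$. Put $Y_l=X_{i+l}-X_1\in(0,1)$. On this event, the joint distribution of $(X_1,\eta,Y)$ is

$$w^{i-1}\,\eta^m(dy)\,\Lambda(dx,d\eta). \tag{12}$$

For bounded measurable $g$, let $\Phi=w^i\int g(x,y)\,\eta^m(dy)$. Its derivative along the curve $e^{tf_B}\eta$ is the bounded function

$$w^{i-1}\int g(x,y)\Bigl[w\sum_{l=1}^mf_B(y_l)-i\int f_B\,d\eta\Bigr]\eta^m(dy).$$

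On this curve, $t$ differs from $\log r$ by a constant, and $\Phi$ vanishes at $r=r_-$ and at $r=r_+$. By Proposition 6, the derivative has $\Lambda$-integral zero. In view of (12), this says that

$$\mathscr E\Bigl\{\int f_B\,d\eta\Bigm|X\Bigr\}=\kappa\sum_{l=1}^mf_B(Y_l),\qquad\text{where }\kappa=i^{-1}\mathscr E\{w\mid X\}.$$

This holds a.s. for all $B\in\mathscr S$ at once, and $\kappa$ does not depend on $B$. Thus the signed measure $\mathscr E\{\eta\mid X\}-\kappa\sum_l\delta_{Y_l}$ gives half of its total mass to every $B\in\mathscr S$. By Lemma 1(b), it is a multiple of $Q$. Rotating back and restoring the mass $i\kappa$ at $X_1$ gives (11). ∎

We can now prove the main result.

THEOREM 1. *For an arbitrary prior $\Pi$, the following are equivalent:* (a) *$\Pi$ is impartial;* (b) *$\Pi$ is invariant;* (c) *$\Pi$ has the form* (4).

PROOF. By Propositions 1 and 2, it remains to show that (b) implies (c). Every $S_A$ preserves the support of $P$ and the event $\{P=Q\}$. By Propositions 3 and 5, we may split off a symmetric two-point component and a mass at $Q$, and assume that $P$ is a.s. discrete with full support. Then $\mathscr EP=Q$ and (11) holds.

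Consider the event that the ties induce a given partition with block sizes $\mathbf n=(n_1,\dots,n_k)$. By (11) and induction on $n$, the distinct values on this event have a density with respect to $Q^k$. Write it as $q(\mathbf n;y)\prod_i(n_i-1)!$. If $e_i$ is the $i$th unit vector, (11) gives, almost everywhere,

$$q(\mathbf n+e_i;y)=\kappa\,q(\mathbf n;y),\qquad q\bigl((\mathbf n,1);(y,y')\bigr)=(1-n\kappa)\,q(\mathbf n;y). \tag{13}$$

The first equation shows that $q$ is unchanged when a unit is moved from a block of size at least two to another block. Hence $q(\mathbf n;y)=V_{n,k}(y)$ depends on $\mathbf n$ only through $n$ and $k$. By exchangeability, it is symmetric in $y$.

For $k\ge2$, the second equation shows that $V_{n,k}$ does not depend on its last argument, so it is constant. For $k=1$, the same follows by induction from $V_{1,1}=1$ and $V_{n,1}=nV_{n+1,1}+V_{n+1,2}$.

By iii°, $V_{n,k}=\int v_{n,k}\,d\gamma$. The value $\theta=0$ would make all observations equal, so $\gamma\{0\}=0$. By ii°, samples of every size have the same distribution under $\Pi$ as under $\int\mathscr D(\theta Q)\,\gamma(d\theta)$. These distributions determine the prior. ∎

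**5. Applications.** We return to the real line. Statements about Bayes estimates are understood to hold almost surely under the marginal distribution of the sample, for each $Z$ separately.

(a) *Estimates that compromise.*

THEOREM 2. *A prior has property* (I) *for all $n\ge1$ if and only if it has the form* (4). *This form already follows if* (I) *holds for all large $n$ when $Z$ is the indicator of a union of at most two intervals.*

PROOF. If $Q(A)=Q_n(A)=\frac12$, then $\frac12$ is a median of $I_A$ under both $Q$ and $Q_n$. By (I), it is a Bayes estimate, so $\sigma_n(A)=0$. The prior is impartial, and Theorem 1 applies.

Conversely, assume (4). Take a median of $Z$ under $Q$ and one under $Q_n$, and call the smaller $a$ and the larger $b$. By Proposition 1, $\sigma_n(\{Z>t\})$ is nonnegative for $t<a$ and nonpositive for $t>b$. It is nonincreasing in $t$, so some point of $[a,b]$ satisfies (2). ∎

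Under a continuity assumption, the indicators may be replaced by nonconstant polynomials $Z$ of degree at most four. Assume that, for each such $Z$, the median of $Z$ under $Q$ has prior probability zero of being a median under $P$. Given $A$ as in Definition 1, choose $Z$ with $\{Z>0\}\subset A\subset\{Z\ge0\}$. When $Q_n(A)=\frac12$, property (I) makes $0$ a Bayes estimate. By the assumption, $\sigma_n(\{Z>t\})\to\sigma_n(A)$ as $t\to0$, and so $\sigma_n(A)=0$ by (2).

(b) *Medians of a mixture with unspecified weights.*

THEOREM 3. *Suppose that $P$ a.s. has more than two support points. There exist constants $p_n\in[0,1]$ such that, for all large $n$ and all $Z$, every median of $Z$ under $\nu_n=p_nQ+(1-p_n)Q_n$ is a Bayes estimate, if and only if either*

(i) *$\Pi=\mathscr D(MQ)$ for some $M\in(1,\infty]$, or*

(ii) *$\Pi$ is a mixture of the $\mathscr D(\theta Q)$ over $0<\theta\le1$.*

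*For the necessity, it is enough to consider indicators of unions of at most two intervals.*

PROOF. For sufficiency, by (2), we need only check that $\nu_n(A)\ge\frac12$ implies $\sigma_n(A)\ge0$. In case (i), take the weights (1) and use i°, or take $p_n=1$ if $M=\infty$. In case (ii), take the weights (1) with any $M\le1$. Let $d=n(2Q_n(A)-1)$, an integer. Outside a null event, $\nu_n(A)\ge\frac12$ implies that either $d\ge1$, or $d=0$ and $Q(A)\ge\frac12$. In both cases $\theta(2Q(A)-1)+d\ge0$ for all $\theta\le1$, and i° applies.

For necessity, note that the prior is impartial, so it has the form (4). Let $n=2m+1\ge5$ be large enough for the hypothesis to hold, and let $A$ be an interval with $Q(A)=u\in(0,1)$. Consider the event that exactly $m+1$ observations fall in $A$ and that the sample has exactly $k$ distinct values, where $3\le k\le n$. By i° and ii°, the integral of $\sigma_n(A)$ over this event is a positive multiple of

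$$J_k(u)=\int s(\theta,u)\,v_{n,k}(\theta)\,\gamma(d\theta).$$

Here $s(\theta,u)$ is the expectation of $\operatorname{sgn}(2p-1)$ when $p$ is $\mathscr Be(\theta u+m+1,\ \theta(1-u)+m)$, and $s(\infty,u)=\operatorname{sgn}(2u-1)$.

*Case 1: $p_n>1/(n+1)$ for some such $n$.* Put $M=np_n/(1-p_n)\in(1,\infty]$ and $u=\frac12(1-1/M)$. Then $\nu_n(A)=\frac12$ on our event, so $J_k(u)=0$. For finite $\theta$, the sign of $s(\theta,u)$ is that of $1-\theta/M$. Also $v_{n,4}=\theta v_{n,3}$, and both vanish at $\theta=\infty$.

If $M=\infty$, the equation $J_3(u)=0$ shows that $\gamma$ is concentrated at $\infty$. If $M<\infty$, then

$$0=MJ_3(u)-J_4(u)=\int_{(0,\infty)}s(\theta,u)\,(M-\theta)\,v_{n,3}(\theta)\,\gamma(d\theta),$$

and the integrand is positive except at $\theta=M$. So $\gamma$ is carried by $\{M,\infty\}$, and $J_n(u)=0$ then gives $\gamma\{\infty\}=0$. Thus (i) holds.

*Case 2: $p_n\le1/(n+1)$ for all such $n$.* Now $\nu_n(A)>\frac12$ on our event, so $J_n(u)\ge0$. Letting $u\to0$ gives $J_n(0)\ge0$. Suppose that $\gamma([1+\delta,\infty])>0$ for some $\delta\in(0,1)$. The function $s(\theta,0)$ is nonincreasing and vanishes at $\theta=1$, while $v_{n,n}$ is increasing. Hence

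$$0\le v_{n,n}(1)+s(1+\delta,0)\,v_{n,n}(1+\delta)\,\gamma([1+\delta,\infty]). \tag{14}$$

Let $Y=2p-1$, where $p$ is $\mathscr Be(m+1,m+1)$. By symmetry and the concavity of $y^\delta$,

$$s(1+\delta,0)=\frac{\mathscr E\{(1-Y)^\delta\operatorname{sgn}Y\}}{\mathscr E(1-Y)^\delta}\le-\frac\delta2\,\mathscr E|Y|\le-\frac\delta2\,\mathscr EY^2=-\frac{\delta}{2(n+2)} .$$

On the other hand, $v_{n,n}(1+\delta)/v_{n,n}(1)\ge(1+\delta)^n/(n+1)$. This contradicts (14) for large $n$, so (ii) holds. ∎

(c) *Ferguson's rule.* When the weights are those of (1), no assumption on the support is needed.

THEOREM 4. *Let $1<M<\infty$. Suppose that, for every $n\ge1$ and every indicator $Z$ of a union of at most two intervals, each median of $Z$ under* (1) *is a Bayes estimate. Then $\Pi=\mathscr D(MQ)$. If instead $0<M\le1$, the same rule is Bayes, for every $Z$, under every mixture of the $\mathscr D(\theta Q)$ over $0<\theta\le1$.*

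PROOF. The last statement was shown in the proof of Theorem 3. Let $M>1$. The prior is impartial, so it has the form (4). Case 1 above used only samples with at least three distinct values, to which $\Pi_2$ does not contribute. It therefore shows that $\gamma$ is concentrated at $M$.

Now take $n=1$, and let $A$ be a union of at most two intervals with $Q(A)=\frac12(1-1/M)$. When $X_1\in A$, the measure (1) gives $A$ mass $\frac12$. Hence

$$\mathscr E\{P(A)\operatorname{sgn}(2P(A)-1)\}=0 .$$

The Dirichlet part of the prior contributes zero, by i°. By symmetry, the two-point distributions separated by $A$ contribute the integral of $\frac12|2P(A)-1|$, which is nonnegative. It follows that $\Pi_2\{P(A)=1\}=0$. There is a countable family of such sets $A$ with every pair of points contained in one of them. Therefore $\Pi_2=0$. ∎

(d) *Other sample spaces.* Let $Q$ be a nonatomic probability on a standard Borel space. There is a Borel isomorphism of this space onto the line that carries $Q$ to the standard normal distribution ([10], Theorem 17.41). Consequently, Theorems 2, 3 and 4 hold on such a space when $Z$ ranges over all measurable functions, or over all indicators.

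(e) *The hypotheses of Theorem 1.* We close with three examples.

*One interval is not enough.* On the circle, let $\beta$ have density $1+\cos4\pi x$. Every semicircle has $\beta$-measure $\frac12$. So $\mathscr D(\beta)$ satisfies (3) for every single interval with $Q(A)=\frac12$, although it is not of the form (4). Condition (3) for single intervals also holds for every prior carried by continuous distributions invariant under $x\mapsto x+\frac12$.

*Bounded sample sizes are not enough, even with all Borel sets.* Fix $N$. Write a $\mathscr D(MQ)$ process as $\sum_jP_j\delta_{V_j}$, where $P_1>P_2>\cdots$ and the $V_j$ are independent with distribution $Q$, independently of the weights ([7], Section 4). Let $E$ be the event that the permutation sorting $V_1,\dots,V_{N+3}$ is even.

A sample of size $n\le N$ is obtained by drawing $n$ indices according to the weights. At least three of the first $N+3$ indices are not drawn. Given $A$, two of these have locations that are both in $A$ or both in $A^c$. Interchange the locations of the first such pair. This is a measure preserving involution that leaves the sample and $P(A)$ unchanged and carries $E$ to its complement. So $E$ is independent of $(X,P(A))$.

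The prior conditioned on $E$ therefore gives every $P(A)$ the same posterior distribution as $\mathscr D(MQ)$ does, for all $n\le N$. It is not of the form (4), because $E$ has probability $\frac12$ under each $\mathscr D(\theta Q)$ with $\theta$ finite.

*The theorem fails on finite spaces.* Let $Q$ be uniform on $2d$ points, $d\ge2$. If $A$ has $d$ points, then $S_A$ preserves the uniform distribution on the simplex and the product $\prod_iP\{i\}$. It also preserves the likelihood of any sample evenly divided between $A$ and $A^c$. Hence every prior whose density is a function of $\prod_iP\{i\}$ satisfies (3) for all such $A$. If the density vanishes near the boundary of the simplex, the prior is not a mixture of Dirichlet distributions.
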